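\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\E}{E}
\newcommand{\se}{\widehat{\mathrm{se}}}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem*{assumptionbc}{Assumption A2$'$}

\title{A Short Proof of Normal Inference for Quantiles of
Heterogeneous Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Galvao, Hounyo, and Lin (2026)
that a studentized smoothed quantile of estimated unit-specific
coefficients is asymptotically standard normal. The assumptions and the
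range $T^{1/2}\ll n\ll T^{3/2}$ are unchanged. Two inequalities that hold
in every sample reduce the problem to sums of bounded independent variables
at one deterministic point. Taylor's formula then bounds the bias at that
point. The proof needs no Berry--Esseen inequality and no consistency result
for the estimated slope. The same tools prove their theorems on bias
correction and conservative inference.
\end{abstract}

\section{Introduction}

How much must be known about an estimated distribution function before a
$t$-statistic for its quantile can be trusted? Suppose a health authority
estimates a treatment effect in each of its $n$ hospitals from $T$ patients
and reports the median effect. The standard error combines a variance
estimate with a slope estimate, both evaluated at a random point. One might
expect to need approximations to both on a whole neighborhood of the median.

\citet{ghl}, henceforth GHL, introduce an estimator and a standard error for
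this problem. Their main result, restated as Theorem~\ref{thm:wald} below,
is a standard normal limit for the $t$-statistic. Their proof, the only one
we know of, starts from the nonuniform Berry--Esseen inequality of Nagaev
and Bikelis (see \citealp{pinelis}). It bounds the effect of first-step
errors uniformly over a neighborhood, for the distribution estimator and for
its derivative. It then establishes consistency of the slope, a preliminary
rate for the quantile, and consistency of the variance estimate at the
estimated quantile.

We simplify this argument in two ways and then extend it. First, we show
that approximations are needed at only one deterministic point. In every
sample, the variance estimate moves no faster than the distribution
estimate, and it bounds the slope from below. These facts locate the root
and control the variance estimate there. The slope cancels from the
$t$-statistic, so its limit is never needed. Away from the chosen point we
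use only a crude bound on a second derivative.

Second, we replace the nonuniform Berry--Esseen inequality by Taylor's
formula. About $n/\sqrt T$ units lie near the quantile, each with a bias of
order $T^{-1/2}$. An error of order $T^{-1}$ for \emph{every} unit has the
same total size. We therefore expand until the remainder is $O(T^{-1})$ and
bound it without regard to the unit's position. Polynomial approximation
handles the nonsmooth function in the variance estimator.

Third, we use the same tools to prove the other two theorems of GHL. For the
length of their conservative interval, a differential inequality replaces
their Laplace-transform argument. We do not revisit their impossibility
result, their lower bound on interval length, or their conditions for GMM.

Several ingredients come from earlier work. The estimators, the assumptions,
and all three theorems are due to GHL. We also keep their weighted count and
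curvature bounds, their bracket for the center, and their Gaussian variance
identity. For the last two theorems we keep their Gaussian integration by
parts, their decomposition of the estimated bias, and their coverage
argument. Each of these is proved below. The replacement of summands by
normal variables is due to \citet{lindeberg}; see \citet{bcp} for
higher-order versions. Exploiting monotonicity of an estimating equation is
classical \citep{huber}, and locating a root from quantities at a single
point is in the spirit of \citet{bach}. The closest precedent for our
reduction is \citet[proof of Lemma~2]{eh}. For unsmoothed quantiles of
grouped data, they bound increments of a variance estimator by increments of
the empirical distribution function. We combine such a bound with a lower
bound on the slope. \citet{jw} treat the related problem in which the
coefficients are random draws.

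Section~\ref{sec:model} sets up the problem.
Sections~\ref{sec:normal}--\ref{sec:cons} state the three theorems, and
Section~\ref{sec:end} concludes. The complete proof of
Theorem~\ref{thm:wald} consists of Appendix~\ref{app:wald},
Appendix~\ref{app:prop}, and Lemmas~\ref{lem:weights}--\ref{lem:point}.
Beyond calculus and elementary probability, it uses only the Weierstrass
approximation theorem and the central limit theorem for uniformly bounded
independent summands with diverging total variance.

\section{Model, estimation, and local coordinates}\label{sec:model}

\subsection{Model and target}

Unit $i\le n$ has a deterministic scalar coefficient $\theta_i$ and supplies
$T$ observations. Fix $\tau\in(0,1)$. The target is the order statistic
$q_n=\theta_{(\lceil n\tau\rceil)}$. Limits are taken as $n,T\to\infty$, and
the coefficients and the laws of the data may change along the sequence.

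\subsection{Estimation}

The data of unit $i$ give an estimate $\widehat\theta_i$ and an estimate
$\widehat\sigma_i$ of its asymptotic standard deviation $\sigma_i$. Put
$\widehat s_i=\widehat\sigma_i/\sqrt T$. Write $\Phi$ and $\phi$ for the
standard normal distribution function and density. GHL define
\[
 \widehat F(z)=\frac1n\sum_i
   \Phi\Big(\frac{z-\widehat\theta_i}{\widehat s_i}\Big),\qquad
 \widehat q=\widehat F^{-1}(\tau),\qquad
 \se=\frac{\{\sum_i\Phi(-|\widehat q-\widehat\theta_i|/\widehat s_i)^2\}^{1/2}}
          {n\widehat F'(\widehat q)}.
\]
Their deterministic center is $\tilde q_n=H_n^{-1}(\tau)$, where
$H_n(z)=n^{-1}\sum_i\Phi\{\sqrt T(z-\theta_i)/(\sqrt2\sigma_i)\}$.

\subsection{Local coordinates}

We label the point $q_n+x/\sqrt T$ by $x$. Let
\[
 m=\frac n{\sqrt T},\qquad a_i=\sqrt T(\theta_i-q_n),\qquad
 X_i=\sqrt T(\widehat\theta_i-\theta_i).
\]
The summands of $\widehat F$ and $H_n$ become
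\[
 Y_i(x)=\Phi\Big(\frac{x-a_i-X_i}{\widehat\sigma_i}\Big),\qquad
 \mu_i(x)=\Phi\Big(\frac{x-a_i}{\sqrt2\sigma_i}\Big).
\]
With $p(y)=\min(y,1-y)$, define
\begin{align*}
 N(x)&=\sum_iY_i(x)-n\tau, & M(x)&=\sum_i\mu_i(x)-n\tau,\\
 Q(x)&=\sum_ip(Y_i(x))^2, & \Pi(x)&=\sum_ip(Y_i(x)).
\end{align*}
The functions $N$ and $M$ are strictly increasing, with zeros
$\widehat x=\sqrt T(\widehat q-q_n)$ and $\tilde x=\sqrt T(\tilde q_n-q_n)$.
For every $x$,
\begin{equation}\label{eq:t}
 \se=\frac{\sqrt{Q(\widehat x)}}{\sqrt T\,N'(\widehat x)},\qquad
 t(x):=\frac{\widehat q-q_n-x/\sqrt T}{\se}
      =\frac{(\widehat x-x)N'(\widehat x)}{\sqrt{Q(\widehat x)}}.
\end{equation}
The two statistics of interest are $t(\tilde x)$ and $t(0)$.

\section{Variance estimation and asymptotics}\label{sec:normal}

\subsection{Reduction to one point}

Since $N(\widehat x)=0$, the last numerator in \eqref{eq:t} is a linear
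approximation to $-N(x)$. We therefore aim to replace $t(x)$ by
$-N(x)/\sqrt{Q(x)}$, which involves neither the root nor the slope. This
requires $\widehat x$ to be close to $x$, and $Q(\widehat x)$ to be close to
$Q(x)$. Both can be checked from the two numbers $N(x)$ and $Q(x)$.

\begin{proposition}[Samplewise bounds]\label{prop:path}
Let $\kappa\ge\sqrt{2\pi}\max_i\widehat\sigma_i$. For all real $x$ and $y$,
\begin{equation}\label{eq:path}
 Q(x)\le\Pi(x)\le\kappa N'(x),\qquad |Q(y)-Q(x)|\le|N(y)-N(x)|.
\end{equation}
Consequently, whenever $|N(x)|\le Q(x)/2$,
\begin{equation}\label{eq:root}
 |Q(\widehat x)-Q(x)|\le|N(x)|,\qquad
 |\widehat x-x|\le2\kappa\,|N(x)|/Q(x).
\end{equation}
\end{proposition}

In our application $Q(x)$ has order $m$ and $N(x)$ has order $\sqrt m$.

\subsection{Conditions and main theory}

The conditions are those of GHL. The positive constants $c$, $C$, and
$\epsilon_0$ do not depend on $i$, $n$, or $T$.

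\begin{assumption}[Local balance]\label{a:balance}
$|H_n(q_n)-\tau|=o(n^{-1/2}T^{-1/4})$; equivalently, $M(0)=o(\sqrt m)$.
\end{assumption}

\begin{assumption}[First step]\label{a:first}
Different units have independent data, and
\[
 \widehat\theta_i-\theta_i=\frac1T\sum_{t=1}^T\psi_{it}+R_i,\qquad
 \E R_i^2\le C/T^2,\qquad \E(\widehat\sigma_i-\sigma_i)^2\le C/T.
\]
Here $\psi_{i1},\ldots,\psi_{iT}$ are independent and centered,
$\E\psi_{it}^4\le C$, and $\sigma_i^2=T^{-1}\sum_t\E\psi_{it}^2$. Both
$\sigma_i$ and $\widehat\sigma_i$ lie in $[c,C]$.
\end{assumption}

\begin{assumption}[Local counts]\label{a:counts}
$m\to\infty$. In all large samples, each of $[-1,0)$ and $(0,1]$ contains
between $cm$ and $Cm$ of the $a_i$, and $\#\{i:|a_i|\le r\}\le Cmr$ for
$1\le r\le\epsilon_0\sqrt T$.
\end{assumption}

\begin{theorem}[Normal approximation; GHL, Theorem 1]\label{thm:wald}
Let Assumptions~\ref{a:first} and \ref{a:counts} hold, and let
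$n/T^{3/2}\to0$. Then
\[
 \frac{\widehat q-\tilde q_n}{\se}\Rightarrow\mathcal N(0,1).
\]
When Assumption~\ref{a:balance} holds as well,
$(\widehat q-q_n)/\se\Rightarrow\mathcal N(0,1)$.
\end{theorem}

One argument gives both conclusions. It shows that
$t(x)\Rightarrow\mathcal N(0,1)$ for every bounded deterministic sequence $x$
with $M(x)=o(\sqrt m)$. The growth condition enters only once, to make the
bias $O(m/\sqrt T)$ of $N(x)$ negligible relative to $\sqrt m$.

\begin{remark}
The rate in Proposition~1 of GHL is a by-product. Without the growth
condition, Lemmas~\ref{lem:weights} and \ref{lem:point} give
$\tilde x=O(1)$, $N(\tilde x)=O_p(\sqrt m+m/\sqrt T)$, and
$Q(\tilde x)\asymp_pm$. Then \eqref{eq:root} gives
$\widehat q-\tilde q_n=O_p(n^{-1/2}T^{-1/4}+T^{-1})$.
\end{remark}

\section{Bias Correction}\label{sec:bias}

When $n$ has order $T^{3/2}$, the bias of $N(x)$ can be as large as its
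standard deviation. GHL remove it under a stronger condition.

\begin{assumptionbc}[Second-order first step]
The data are independent across units and i.i.d.\ within each unit.
Observation $t$ of unit $i$ determines a centered vector $\bm v_{it}$ of
fixed dimension, with $\|\bm v_{it}\|\le C$ and first two coordinates
$\psi_{it}$ and $\eta_{it}$. Put $\bm S_i=T^{-1/2}\sum_t\bm v_{it}$ and
$\sigma_i^2=\E\psi_{it}^2$. For deterministic symmetric matrices with
$\|\bm D_i\|\le C$,
\[
 \widehat\theta_i-\theta_i=\frac1T\sum_t\psi_{it}
   +\frac{\bm S_i^\top\bm D_i\bm S_i}{2T}+r_i,\qquad
 \widehat\sigma_i^2-\sigma_i^2=\frac1T\sum_t\eta_{it}+\tilde r_i,
\]
where $\E r_i^2\le C/T^3$, $\E\tilde r_i^2\le C/T^2$, and
$\sigma_i,\widehat\sigma_i\in[c,C]$. With
$\bm\Sigma_i=\E\bm v_{it}\bm v_{it}^\top$ and $\bm d_i=\E\bm v_{it}\psi_{it}$,
the quantities
\[
 b_i=\tfrac12\operatorname{tr}(\bm D_i\bm\Sigma_i),\qquad
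 \gamma_i=\E\psi_{it}^3+3\bm d_i^\top\bm D_i\bm d_i+3\E\psi_{it}\eta_{it}
\]
have bounded estimators $\widehat b_i$ and $\widehat\gamma_i$ with mean
squared errors at most $C/T$.
\end{assumptionbc}

This implies Assumption~\ref{a:first}, since $\E\|\bm S_i\|^4\le C$ and
$|\widehat\sigma_i-\sigma_i|\le C|\widehat\sigma_i^2-\sigma_i^2|$. Define the
functions
\[
 A=\sum_i\Big(b_i\mu_i'+\frac{\gamma_i}6\mu_i'''\Big),\qquad
 \widehat A=\sum_i\Big(\widehat b_iY_i'+\frac{\widehat\gamma_i}6Y_i'''\Big).
\]
In local coordinates, the bias coefficient of GHL and its estimate are
$B_n=A(\tilde x)/M'(\tilde x)$ and
$\widehat B_n=\widehat A(\widehat x)/N'(\widehat x)$. Put
$\widehat q_{\rm BC}=\widehat q-\widehat B_n/T$, and let $I_{\rm BC}$ have
endpoints $\widehat q_{\rm BC}\pm\Phi^{-1}(1-\alpha/2)\,\se$.

\begin{theorem}[Bias-corrected inference; GHL, Theorem 2]\label{thm:bc}
Let Assumptions A2$'$ and \ref{a:counts} hold, with $n/T^{3/2}$ bounded. Then
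$\widehat B_n-B_n\to_p0$, $|I_{\rm BC}|\asymp_pn^{-1/2}T^{-1/4}$, and
$(\widehat q_{\rm BC}-\tilde q_n)/\se\Rightarrow\mathcal N(0,1)$. When
Assumption~\ref{a:balance} holds as well,
$(\widehat q_{\rm BC}-q_n)/\se\Rightarrow\mathcal N(0,1)$ and
$P(q_n\in I_{\rm BC})\to1-\alpha$.
\end{theorem}

No new expansion is needed. The bias comes from evaluating the Taylor terms
that were only bounded for Theorem~\ref{thm:wald}.

\section{Conservative Inference}\label{sec:cons}

For use without local balance, GHL propose the interval
$I_{\rm C}=[q_n+x_L/\sqrt T,\ q_n+x_U/\sqrt T]$, where
\[
 x_L=\sup\{x<\widehat x:N(x)<-2\Pi(x)\},\qquad
 x_U=\inf\{x>\widehat x:N(x)>2\Pi(x)\}.
\]
The unknown origin $q_n$ cancels, so the interval is computable. Let
$\mathcal F$ consist of the data-generating processes that satisfy
Assumptions~\ref{a:first} and \ref{a:counts} uniformly, with common constants.

\begin{theorem}[Uniform conservative coverage; GHL, Theorem 3]\label{thm:cons}
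There is a constant $K$ such that
\[
 \inf_{\mathcal F}P\big(q_n\in I_{\rm C},\ |I_{\rm C}|\le2K/\sqrt T\big)\to1.
\]
\end{theorem}

The length bound is another consequence of \eqref{eq:path}. Between
$\widehat x$ and $x_U$ we have $N\le2\kappa N'$, so $N$ grows exponentially.
The local counts allow only polynomial growth, so the interval must end.

\section{Conclusion}\label{sec:end}

The variance estimator of GHL bounds the slope of their estimating equation
and is a Lipschitz function of its value. Normal inference therefore reduces
to a central limit theorem and a law of large numbers at one point. Taylor's
formula bounds the bias there sharply enough to cover the full growth range.

\appendix
\numberwithin{equation}{section}

\section{Proofs for the Main Theorems}\label{app:main}

Bounds are asserted for large samples. Unless stated otherwise, $c$ and $C$
may change between occurrences and may depend on a fixed window or test
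function. We take $\kappa$ to be a constant, as Assumption~\ref{a:first}
allows. The constants $K_0,c_0$ and the derivative bounds $\Lambda_i$ come
from Lemma~\ref{lem:weights}. The variance $V\asymp m$ comes from
Lemma~\ref{lem:point}.

\subsection{Proof of Theorem~\ref{thm:wald}}\label{app:wald}
\begin{proof}
Take $x=\tilde x$ for the first conclusion and $x=0$ for the second. In both
cases $|x|\le K_0$ and $M(x)=o(\sqrt m)$.

\step{Step 1: find the limit at $x$.}
The condition $n/T^{3/2}\to0$ says that $m/\sqrt T=o(\sqrt m)$.
Lemma~\ref{lem:point} thus gives $\E N(x)=o(\sqrt m)$ and
\[
 N(x)/\sqrt V\Rightarrow\mathcal N(0,1),\qquad Q(x)=V+o_p(m).
\]

\step{Step 2: pass from $N(x)$ to $t(x)$.}
Since $N(x)=O_p(\sqrt m)$, the bounds \eqref{eq:root} apply with probability
tending to one. They give
\begin{equation}\label{eq:near}
 Q(\widehat x)=V+o_p(m),\qquad \widehat x-x=O_p(m^{-1/2}).
\end{equation}
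On $[-K_0-1,K_0+1]$ we have $|N''|\le\sum_i\Lambda_i=O_p(m)$. Taylor's formula
at $\widehat x$ yields $N(x)=-(\widehat x-x)N'(\widehat x)+O_p(1)$. By
\eqref{eq:t},
\begin{equation}\label{eq:linear}
 t(x)=\frac{-N(x)+O_p(1)}{\sqrt{V+o_p(m)}}=-\frac{N(x)}{\sqrt V}+o_p(1).
\end{equation}
Step 1 completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bc}}
\begin{proof}
Choose $x$ as above. Now $m/\sqrt T=O(\sqrt m)$, so Lemma~\ref{lem:point}
still gives $N(x)=O_p(\sqrt m)$. Hence \eqref{eq:near} and \eqref{eq:linear}
remain valid.

\step{Step 1: show that $\widehat A(\widehat x)=A(x)+o_p(m)$.}
With probability tending to one, replacing $\widehat x$ by $x$ changes
$\widehat A$ by at most $C|\widehat x-x|\sum_i\Lambda_i=o_p(m)$. By
Cauchy--Schwarz, replacing $\widehat b_i,\widehat\gamma_i$ by $b_i,\gamma_i$
then changes it by at most
\[
 C\Big[\sum_i\{(\widehat b_i-b_i)^2+(\widehat\gamma_i-\gamma_i)^2\}\Big]^{1/2}
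 \Big[\sum_i\Lambda_i^2\Big]^{1/2}=O_p\big(\sqrt{nm/T}\big)=o_p(m).
\]
The resulting sum has independent terms and variance at most
$C\sum_i\E\Lambda_i^2=O(m)$. Its mean is $A(x)+O(m/\sqrt T)$, by
Lemma~\ref{lem:compare} with $f=\partial_v^k\Phi(v/s)$ for $k=1,3$.

The same argument with coefficients $(1,0)$ gives
$N'(\widehat x)=M'(x)+o_p(m)$. The lower count and Lemma~\ref{lem:weights}(a)
give $M'(x)\asymp m$ and $A(x)=O(m)$. Taking $x=\tilde x$ proves
$\widehat B_n-B_n\to_p0$. By \eqref{eq:t}, it also proves
$\se\asymp_p(mT)^{-1/2}=n^{-1/2}T^{-1/4}$.

\step{Step 2: subtract the bias.}
Lemma~\ref{lem:second} and Step 1 give
$\widehat A(\widehat x)/\sqrt T=-\E N(x)+o_p(\sqrt m)$. Therefore
\[
 \frac{\widehat q_{\rm BC}-q_n-x/\sqrt T}{\se}
 =t(x)-\frac{\widehat A(\widehat x)}{\sqrt{TQ(\widehat x)}}
 =-\frac{N(x)-\E N(x)}{\sqrt V}+o_p(1)\Rightarrow\mathcal N(0,1).
\]
The case $x=0$ gives the coverage statement.
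\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}
\begin{proof}
It suffices to argue along an arbitrary sequence of members of $\mathcal F$,
with $K$ depending only on the common constants. We show that $x_L\le0$ and
$x_U\le K$ with probability tending to one. The reflection described in
Appendix~\ref{app:lemmas} then gives $x_U\ge0$ and $x_L\ge-K$.

By Lemma~\ref{lem:point}, $N(x)=M(x)+o_p(m)$ at each fixed $x$. By
Lemma~\ref{lem:weights}(b), we may thus work on the event that
$|\widehat x|<K_0$ and $N(K_0)\ge c_0m/2$.

\step{Step 1: show that $x_L\le0$.}
For fixed $x\in[0,K_0]$, Lemma~\ref{lem:point} gives
\[
 N(x)+2\Pi(x)=\sum_i\mu_i(x)\{3-2\mu_i(x)\}-n\tau+o_p(m)\ge cm+o_p(m),
\]
with $c$ independent of $x$. Indeed, all summands are nonnegative. They are at
least one when $a_i\le0$, which covers at least $n\tau$ units, and they are
bounded away from zero when $0<a_i\le1$.

On $[0,K_0]$, the function $N+2\Pi$ has Lipschitz constant at most
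$3\sum_i\Lambda_i$, whose mean is $O(m)$. Apply the last display on a fixed
grid of mesh $\varepsilon$. By Markov's inequality, $N+2\Pi>0$ on all of
$[0,K_0]$ with probability at least $1-C\varepsilon-o(1)$. As $\varepsilon$ is
arbitrary, this probability tends to one. On this event $x_L\le0$.

\step{Step 2: show that $x_U\le K$.}
Let $K>K_0$. If $x_U>K$, then $0<N\le2\Pi\le2\kappa N'$ on $[K_0,K]$. Hence
\begin{equation}\label{eq:growth}
 N(K)\ge\tfrac12c_0m\,e^{(K-K_0)/(2\kappa)}.
\end{equation}
On the other hand, \eqref{eq:rank}, Markov's inequality, and
Lemma~\ref{lem:weights}(a) give, for standard normal $Z$,
\[
 M(K)\le\sum_{a_i\ge0}P(K+\sqrt2\sigma_iZ\ge a_i)
 \le\sum_i\frac{1+K^2+2\sigma_i^2}{1+a_i^2}\le C_1K^2m,
\]
with $C_1$ independent of $K$. Fix $K$ so that
$\tfrac12c_0e^{(K-K_0)/(2\kappa)}>C_1K^2$. Since $N(K)=M(K)+o_p(m)$, the
probability of \eqref{eq:growth} tends to zero.
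\end{proof}

\section{Proof of Proposition~\ref{prop:path}}\label{app:prop}
\begin{proof}
The bound $\Phi(-|z|)\le e^{-z^2/2}=\sqrt{2\pi}\,\phi(z)$ gives
$p(Y_i)^2\le p(Y_i)\le\kappa Y_i'$. The function $p^2$ is $1$-Lipschitz on
$[0,1]$, and every $Y_i$ is increasing. Thus
\[
 |Q(y)-Q(x)|\le\sum_i|Y_i(y)-Y_i(x)|=|N(y)-N(x)|.
\]
This proves \eqref{eq:path}. For $y$ between $x$ and $\widehat x$, the right
side is at most $|N(x)|$. If $|N(x)|\le Q(x)/2$, it follows that
$\kappa N'(y)\ge Q(y)\ge Q(x)/2$ on this segment. Integration gives
$\kappa|N(x)|\ge|\widehat x-x|\,Q(x)/2$.
\end{proof}

\section{Supporting Lemmas}\label{app:lemmas}

Assumptions~\ref{a:first} and \ref{a:counts} are in force, with no upper
restriction on $n$. Let $Z,Z'$ be independent standard normal variables,
independent of the data. The definition of $q_n$ is used only through
\begin{equation}\label{eq:rank}
 \#\{i:a_i<0\}\le n\tau\le\#\{i:a_i\le0\}.
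\end{equation}
The reflection $(a_i,X_i,\tau)\mapsto(-a_i,-X_i,1-\tau)$ preserves
\eqref{eq:rank} and the assumptions. It turns $N(x)$, $M(x)$, and $\Pi(x)$
into $-N(-x)$, $-M(-x)$, and $\Pi(-x)$.

We use the weight $w(v)=1/(1+v^2)$. Peetre's elementary inequality
$1+v^2\le2(1+y^2)\{1+(v-y)^2\}$ shows that, for $x$ in a bounded set,
\begin{equation}\label{eq:shift}
 w(x-a_i-y)\le C(1+y^2)\,w(a_i)\qquad\text{for all real }y.
\end{equation}

\begin{lemma}[Consequences of the local counts]\label{lem:weights}
\leavevmode
\begin{enumerate}
\item[(a)] $\sum_i\min\{\lambda,w(a_i)\}\le Cm\sqrt\lambda$ for
$0<\lambda\le1$. In particular, $\sum_iw(a_i)\le Cm$.
\item[(b)] There are constants $K_0\ge1$ and $c_0>0$ with $M(K_0)\ge c_0m$
and $M(-K_0)\le-c_0m$. In particular, $|\tilde x|\le K_0$.
\item[(c)] The variables
$\Lambda_i=\max_{1\le k\le4}\sup_{|x|\le K_0+1}|Y_i^{(k)}(x)|$ satisfy
$\Lambda_i\le C$ and $\sum_i\E\Lambda_i\le Cm$.
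\end{enumerate}
\end{lemma}
\begin{proof}
(a) The bound $\#\{i:|a_i|\le r\}\le Cmr$ extends to all $r\ge1$, because
$n\le mr/\epsilon_0$ when $r\ge\epsilon_0\sqrt T$. The sum equals
$\int_0^\lambda\#\{i:w(a_i)>s\}\,ds$, which is at most
$\int_0^\lambda Cms^{-1/2}\,ds$.

(b) Let $K\ge1$. If $0<a_i\le1$, then $\mu_i(K)\ge1/2$. If $a_i\le0$, then
$1-\mu_i(K)\le C(K+|a_i|)^{-3}\le Cw(a_i)/K$. By \eqref{eq:rank},
\[
 M(K)\ge\sum_{a_i>0}\mu_i(K)-\sum_{a_i\le0}\{1-\mu_i(K)\}\ge cm/2-Cm/K,
\]
with $c,C$ independent of $K$. Take $K$ large, and reflect for the other side.

(c) For $1\le k\le4$ we have $|Y_i^{(k)}(x)|\le Cw(x-a_i-X_i)$. Now use
\eqref{eq:shift}, $\E X_i^2\le C$, and part (a).
\end{proof}

\begin{lemma}[Comparison with a normal first step]\label{lem:compare}
Let $f(v,s)$ be smooth and bounded on $\mathbb R\times[c,C]$. Suppose its
partial derivatives of orders one to four are at most a constant times $w(v)$
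in absolute value. For $x$ in a bounded set,
\[
 \big|\E f(x-a_i-X_i,\widehat\sigma_i)-\E f(x-a_i-\sigma_iZ,\sigma_i)\big|
 \le C\Big\{\frac{w(a_i)}{\sqrt T}+\frac1T\Big\}.
\]
The sum of these errors over $i$ is $O(m/\sqrt T)$.
\end{lemma}

The lemma applies to $h(\Phi(v/s))$ for any polynomial $h$, and to
$\partial_v^k\Phi(v/s)$. Each derivative of these functions is bounded by
$\phi(v/s)$ times a polynomial in $|v|$.

\begin{proof}
Drop the index $i$. Put $u=x-a$, $\xi_t=\psi_t/\sqrt T$, $W=\sum_t\xi_t$, and
$\rho=\sqrt TR$, so that $X=W+\rho$. We have $\E\xi_t^4\le C/T^2$,
$\E W^4\le3\sigma^4+\sum_t\E\xi_t^4\le C$, and
$\E\rho^2+\E(\widehat\sigma-\sigma)^2\le C/T$.

\step{Step 1: remove the remainder and the estimated scale.}
The second derivatives of $f$ are bounded, so
\begin{equation}\label{eq:taylor}
\begin{split}
 &\E f(u-X,\widehat\sigma)-\E f(u-W,\sigma)\\
 &\qquad=\E\big[-\rho f_v(u-W,\sigma)
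   +(\widehat\sigma-\sigma)f_s(u-W,\sigma)\big]+O(T^{-1}).
\end{split}
\end{equation}
By \eqref{eq:shift}, both derivatives on the right are bounded by
$C(1+W^2)w(a)$. Cauchy--Schwarz bounds the expectation by $Cw(a)/\sqrt T$.

\step{Step 2: replace the summands one at a time.}
Take $\zeta_t\sim\mathcal N(0,\E\xi_t^2)$, independent of each other and of
the data. Put $W_t=\sum_{j<t}\zeta_j+\sum_{j>t}\xi_j$. Expand
$f(u-W_t-y,\sigma)$ to third order in $y$, with remainder at most $Cy^4$, and
evaluate at $y=\xi_t$ and $y=\zeta_t$. Both are independent of $W_t$, and
their first two moments agree. Also $\E\zeta_t^3=0$ and
$\E\zeta_t^4\le C/T^2$. The differences telescope over $t$, giving
\begin{equation}\label{eq:swap}
 \E f(u-W,\sigma)-\E f(u-\sigma Z,\sigma)
 =-\frac16\sum_t\E\xi_t^3\;\E f_{vvv}(u-W_t,\sigma)+O(T^{-1}).
\end{equation}
Here $|\E\xi_t^3|\le CT^{-3/2}$. Since $\E W_t^2\le\sigma^2$, inequality
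\eqref{eq:shift} gives $\E|f_{vvv}(u-W_t,\sigma)|\le Cw(a)$. The sum is
therefore bounded by $Cw(a)/\sqrt T$.

The last assertion follows from Lemma~\ref{lem:weights}(a) and
$n/T=m/\sqrt T$.
\end{proof}

\begin{lemma}[Limits at one point]\label{lem:point}
Let $x$ be a bounded deterministic sequence. Put
$Y_i^\circ=\Phi\{(x-a_i)/\sigma_i-Z\}$ and $V=\sum_i\Var Y_i^\circ$. Then
$V\asymp m$ and
\begin{gather*}
 \E N(x)=M(x)+O(m/\sqrt T),\qquad
 \{N(x)-\E N(x)\}/\sqrt V\Rightarrow\mathcal N(0,1),\\
 Q(x)=V+o_p(m),\qquad \Pi(x)=\sum_i\mu_i(x)\{1-\mu_i(x)\}+o_p(m).
\end{gather*}
\end{lemma}
\begin{proof}
We omit the argument $x$.

\step{Step 1: compute the normal moments.}
The identities in this step, and their derivation, are from GHL. With
$z=(x-a_i)/\sigma_i$, we have $\E Y_i^\circ=P(Z+Z'\le z)=\mu_i$. Since $Z+Z'$
and $Z-Z'$ are independent,
\[
 \E(2Y_i^\circ-1)_+=P(|Z'|\le z-Z)=P(Z+Z'\le z,\ Z-Z'\le z)=\mu_i^2.
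\]
As $y-p(y)=y^2-p(y)^2=(2y-1)_+$, this gives
\begin{equation}\label{eq:identity}
 \E p(Y_i^\circ)=\mu_i(1-\mu_i),\qquad \E p(Y_i^\circ)^2=\Var Y_i^\circ.
\end{equation}
Next, by Lemma~\ref{lem:weights}(a),
\begin{equation}\label{eq:mass}
 V+\sum_i\E Y_i^\circ(1-Y_i^\circ)=\sum_i\mu_i(1-\mu_i)
 \le C\sum_iw(a_i)\le Cm.
\end{equation}
The function $z\mapsto\Var\Phi(z-Z)$ is continuous and positive, and at least
$cm$ units have $|a_i|\le1$. Hence $V\asymp m$.

\step{Step 2: treat polynomials.}
For each polynomial $h$, Lemma~\ref{lem:compare} gives
\begin{equation}\label{eq:poly}
 \sum_i|\E h(Y_i)-\E h(Y_i^\circ)|=O(m/\sqrt T).
\end{equation}
The choices $h(y)=y$ and $h(y)=y^2$ give the formula for $\E N$ and show that
$\Var N=V+o(m)$. The $Y_i$ are independent and lie in $[0,1]$, and
$V\to\infty$. The central limit theorem therefore applies to $N$.

\step{Step 3: treat $p$ and $p^2$.}
Let $j\in\{1,2\}$ and $\varepsilon>0$. The ratio
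$p(y)^j/\{y(1-y)\}=p(y)^{j-1}/\max(y,1-y)$ extends continuously to $[0,1]$.
By the Weierstrass theorem, some polynomial $h$ satisfies
$|p(y)^j-h(y)|\le\varepsilon y(1-y)$ on $[0,1]$. By \eqref{eq:mass} and
\eqref{eq:poly}, $\sum_i\E Y_i(1-Y_i)\le Cm$. Thus
\[
 \sum_i|\E p(Y_i)^j-\E p(Y_i^\circ)^j|\le C\varepsilon m+o(m),
\]
with $C$ independent of $\varepsilon$. The left side is therefore $o(m)$, and
\eqref{eq:identity} gives the means of $\Pi$ and $Q$ up to $o(m)$. Each is a
sum of independent variables in $[0,1]$, so its variance is at most its mean,
which is $O(m)$. Chebyshev's inequality completes the proof.
\end{proof}

The last lemma is needed only for Theorem~\ref{thm:bc}.

\begin{lemma}[The leading bias]\label{lem:second}
Under Assumption A2$'$, every bounded deterministic sequence $x$ satisfies
$\E N(x)=M(x)-A(x)/\sqrt T+o(m/\sqrt T)$.
\end{lemma}
\begin{proof}
Put $e_i=\sqrt T(\E Y_i-\mu_i)+b_i\mu_i'+\gamma_i\mu_i'''/6$, evaluated at
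$x$. We show that $|e_i|\le Cw(a_i)$ and $\max_i|e_i|\to0$.
Lemma~\ref{lem:weights}(a) then gives $\sum_i|e_i|=o(m)$, as required. We use
the notation from the proof of Lemma~\ref{lem:compare}, with
$f(v,s)=\Phi(v/s)$.

\step{Step 1: show that $|e_i|\le Cw(a_i)$.}
We have $w(u)\asymp w(a)$ and $|\mu'|+|\mu'''|\le Cw(u)$. If
$w(u)\ge T^{-1/2}$, the claim follows from Lemma~\ref{lem:compare}.
Otherwise $|u|\ge1$. Since $\E Y=P(W+\widehat\sigma Z+\rho\le u)$, Markov's
inequality gives
\begin{align*}
 |\E Y-\mathbf 1\{u>0\}|
 &\le P(|W+\widehat\sigma Z|\ge|u|/2)+P(|\rho|\ge|u|/2)\\
 &\le C\{w(u)^2+w(u)/T\}\le Cw(u)/\sqrt T.
\end{align*}
The same bound holds with $\mu$ in place of $\E Y$.

\step{Step 2: show that $e_i\to0$ along any sequence of units.}
By passing to subsequences, we may assume that $\bm\Sigma$ and $\bm D$
converge and that $u$ converges in $[-\infty,\infty]$. Step 1 handles an
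infinite limit, so suppose the limit is finite. The quantity
$\sqrt T(\E Y-\mu)$ is $\sqrt T$ times the sum of \eqref{eq:taylor} and
\eqref{eq:swap}.

Consider \eqref{eq:swap} first. Adding $\zeta_t$ to $W_t$ changes
$\E f_{vvv}(u-W_t,\sigma)$ by $O(T^{-1/2})$, because $f_{vvv}$ is Lipschitz.
Replacing the remaining $\xi_j$ by $\zeta_j$ also changes it by
$O(T^{-1/2})$, by the argument for \eqref{eq:swap} applied to $f_{vvv}$. This
expectation is thus $\mu'''+O(T^{-1/2})$ uniformly in $t$. The contribution
of \eqref{eq:swap} is $-\tfrac16\E\psi^3\,\mu'''+o(1)$.

For \eqref{eq:taylor}, write $S_2$ for the second coordinate of $\bm S$; the
first is $W$. Use Assumption A2$'$ and the identity
$2\sigma(\widehat\sigma-\sigma)
=\widehat\sigma^2-\sigma^2-(\widehat\sigma-\sigma)^2$. Up to errors of order
$T^{-1/2}$ in $L^1$, they give $\sqrt T\rho=\tfrac12\bm S^\top\bm D\bm S$ and
$\sqrt T(\widehat\sigma-\sigma)=S_2/(2\sigma)$. Also $f_s=sf_{vv}$. The
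contribution of \eqref{eq:taylor} is therefore
\[
 \tfrac12\E\big[-\bm S^\top\bm D\bm S\,f_v(u-W,\sigma)
   +S_2f_{vv}(u-W,\sigma)\big]+o(1).
\]
The multivariate central limit theorem lets us replace $\bm S$ by
$\bm G\sim\mathcal N(\bm0,\bm\Sigma)$ with error $o(1)$, since
$\E\|\bm S\|^4\le C$ gives uniform integrability. For smooth $g$ with bounded
derivatives, Gaussian integration by parts gives
\[
 \E[\bm Gg(G_1)]=\bm d\,\E g'(G_1),\qquad
 \E[\bm G\bm G^\top g(G_1)]=\bm\Sigma\,\E g(G_1)+\bm d\bm d^\top\E g''(G_1).
\]
The contribution becomes
$-b\mu'-\tfrac12(\bm d^\top\bm D\bm d+\E\psi\eta)\mu'''+o(1)$. Adding the two
contributions gives $\sqrt T(\E Y-\mu)=-b\mu'-\gamma\mu'''/6+o(1)$.
\end{proof}

\begin{thebibliography}{9}
\bibitem[Bach(2010)]{bach}
Bach, F. (2010). Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics} 4, 384--414.

\bibitem[Bally, Caramellino, and Poly(2016)]{bcp}
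Bally, V., L. Caramellino, and G. Poly (2016). Convergence in distribution
norms in the CLT for non identical distributed random variables.
arXiv:1606.01629.

\bibitem[Einmahl and He(2026)]{eh}
Einmahl, J. H. J. and Y. He (2026). Tighter confidence intervals for
quantiles of heterogeneous data. arXiv:2601.17302.

\bibitem[Galvao, Hounyo, and Lin(2026)]{ghl}
Galvao, A. F., U. Hounyo, and J. Lin (2026). Quantiles of heterogeneous
coefficients in observed populations. arXiv:2605.01923.

\bibitem[Huber(1964)]{huber}
Huber, P. J. (1964). Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics} 35, 73--101.

\bibitem[Jochmans and Weidner(2024)]{jw}
Jochmans, K. and M. Weidner (2024). Inference on a distribution from noisy
draws. \emph{Econometric Theory} 40. arXiv:1803.04991.

\bibitem[Lindeberg(1922)]{lindeberg}
Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der
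Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift} 15, 211--225.

\bibitem[Pinelis(2013)]{pinelis}
Pinelis, I. (2013). On the nonuniform Berry--Esseen bound. arXiv:1301.2828.
\end{thebibliography}

\end{document}
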